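# Walking in Circles: Exponential Walk Lengths and Doubly Exponential Sampling for CRaWl Features

Claude

*Autonomous unpublished manuscript*

## Abstract

CRaWl describes a graph by the equalities and adjacencies that a random walk encounters within a sliding window of size $s$. We ask how much walking is needed to detect a difference between two distributions of these features. For every $s\ge200$ we construct two connected graphs of maximum degree 3 and order $O(s)$ whose feature distributions at window size $s$ differ, but only for walks of length $2^{\Omega(s)}$. Any test that reads the feature matrices of independent walks needs $2^{2^{\Omega(s)}}$ steps in total, although the 4-dimensional Weisfeiler-Leman algorithm distinguishes the graphs. For graphs of this degree and order, both bounds are optimal up to the constant in $\Omega(s)$. We also prove that it is PSPACE-complete to decide whether some walk length separates two graphs of maximum degree 3, with $s$ given in unary. These results hold for uniform and for non-backtracking walks.

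## 1 Introduction

CRaWl (Tönshoff et al., 2023) learns on graphs by sampling random walks. At each step it records which of the preceding $s$ nodes are equal or adjacent to the current one. Its authors measure expressiveness through the distribution of the resulting feature matrices. Three parameters enter this analysis: the window size $s$, the walk length $\ell$, and the number $m$ of walks.

Their main negative result concerns two $n$-node graphs of maximum degree 3 that the 1-dimensional Weisfeiler-Leman algorithm (1-WL) distinguishes. Polynomially many uniform walks of length $O(n)$ fail on these graphs. The authors suggest that longer walks and more samples would succeed even with a constant window, and they leave the quantitative details open. This raises a general question. *If a window size suffices to distinguish two graphs, how long and how numerous must the walks be?*

For their example the answer is mild: we show that one walk of length $O(n^2)$ suffices. In general, we prove that the necessary length can be exponential in $n$, and the necessary total number of steps doubly exponential. This happens on connected graphs of maximum degree 3, with a window of size $\Theta(n)$. Upper bounds of the same form show that the lower bounds cannot be pushed further in this regime.

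Our graphs are rings whose circumference matches the window size. They differ in whether two parity checks around the ring agree. To compare the checks, a walk has to keep circling, and each lap must almost coincide with the previous one. The laps therefore have to solve a reconfiguration puzzle, and we choose a puzzle that takes exponentially many moves.

All our statements concern the feature-distribution model of Tönshoff et al., and allow arbitrary processing of entire feature matrices. A multi-layer CRaWl network also pools information from different walks into nodes. Our bounds do not cover this additional channel.

### 1.1 Related Work

Identity features without a window were studied by Micali & Zhu (2016). If the window contains the whole walk, cover-time bounds show that polynomial length suffices to separate connected graphs (Tönshoff et al., 2023; Chen et al., 2024; Kim et al., 2025). For walk counts from a vertex, linear length is necessary and sufficient (Fuhlbrück et al., 2024). We know of no earlier superpolynomial lower bound on the walk length for bounded-degree graphs that CRaWl features eventually separate.

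Strong lower bounds are known for the iteration number of $k$-WL and for the size of distinguishing patterns of treewidth $k$ (Lichter & Vinall-Smeeth, 2026; Curticapean et al., 2026a). The latter paper also shows that WL equivalence is EXPTIME-complete when $k$ is part of the input. Those arguments limit the number of nodes that can be remembered. Our graphs are separated by a pattern of treewidth at most 4. Their difficulty comes from having to walk back to a node in order to keep it in the window.

We use several known ideas. Parity gadgets go back to Cai et al. (1992), and we compare homogeneous with inhomogeneous systems as in Roberson (2022). Word reconfiguration was introduced by Wrochna (2018). Our exponential instance adapts the doubling construction of Kamiński et al. (2011) for shortest paths. Curticapean et al. (2026b) use a different reconfiguration problem to prove PSPACE-hardness of a homomorphism indistinguishability problem. Our upper bounds use the classical linear algebra of probabilistic automata (Paz, 1971; Tzeng, 1996), which Černý (2025) applies to colored walks. The new part is the reduction from word reconfiguration to sliding-window features in Theorem 3.

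## 2 Method

### 2.1 Random Walk Features

Graphs are simple, undirected and unlabeled, and have no isolated nodes. The *feature matrix* of a walk $(w_0,\dots,w_\ell)$ records, for all $i<i'\le i+s$, whether $w_i=w_{i'}$ and whether $w_i$ and $w_{i'}$ are adjacent. Row $i'$ holds the entries for $w_{i'}$.

A random walk starts at a uniformly chosen node. A *uniform* walk moves to a uniformly chosen neighbor. A *non-backtracking* walk excludes the previous node from this choice, unless the current node has degree 1. We fix either strategy and write $\mathcal X_{s,\ell}(G)$ for the distribution of the feature matrix.

### 2.2 Word Reconfiguration

Let $A$ be a digraph, possibly with loops, on an alphabet $\Sigma$. An *$A$-word* is a word in which any two consecutive letters form an arc. A *flip* changes one letter so that the result is again an $A$-word. The *flip distance* between two $A$-words of equal length is the least number of flips connecting them. It may be infinite.

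**Lemma 1.** *There is a digraph $A$ on 11 letters that has, for every $g\ge1$, two $A$-words of length $2g$ whose flip distance $D$ satisfies $2^g\le D<\infty$.*

*Proof.* Let $\Sigma=\{0,\dots,10\}$. An even letter $e$ has arcs to those of $e-1,e+1$ that lie in $\Sigma$. The letters 1 and 9 have an arc to 0, the letter 5 has an arc to 10, and the letters 3 and 7 have arcs to all even letters. Put
$$\sigma_g=(0,1)^g,\qquad \tau_g=(10,9)(0,1)^{g-1}.$$
Move the first two letters along
$$(0,1),(2,1),(2,3),(4,3),(4,5),(6,5),(6,7),(8,7),(8,9),(10,9).$$
If $g>1$, inductively change the suffix from $\sigma_{g-1}$ to $\tau_{g-1}$ at $(2,3)$, and change it back at $(6,7)$. This shows $D<\infty$.

We claim that moving the first letter between 0 and 10, in either direction, takes at least $2^g$ flips. A flip changes either of the first two letters by at most 2, which settles $g=1$. For $g>1$, the second letter moves between 1 and 9 and so takes the value 5 on the way. At these three moments the third letter is $0,10,0$. Apply the claim twice to the suffix. ∎

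### 2.3 Construction

Fix $A$ and two $A$-words $\sigma,\tau$ of length $k\ge10$, with positions indexed by $0,\dots,k-1$. Let $D$ be their flip distance. Put $r=\lceil\log_2(5|\Sigma|)\rceil+4$, and let $S\ge2rk$ be odd. We construct graphs $G$ and $H$ in three steps.

**Laps.** Define a digraph with *layers* $j=0,\dots,k-1$. A vertex in layer $j$ consists of a letter $e$ and a *level* $h\in\{-2,\dots,2\}$. If $h<0$, then $e$ must be the $j$-th letter of $\sigma$. If $h>0$, it must be the $j$-th letter of $\tau$. There is an arc from $(e,h)$ to $(e',h')$ in two cases:

- from layer $j<k-1$ to layer $j+1$, if $ee'$ is an arc of $A$ and $h'\in\{h,h-1\}$;
- from layer $k-1$ to layer 0, if $h'\in\{h,h+1\}$.

Vertices of level $-2$ are *bottom* vertices, and those of level 2 are *top* vertices. Let $K$ be the weak component that contains the bottom vertices.

A *lap* is a directed cycle of length $k$ in $K$. Read from layer 0, it spells an $A$-word. Its levels satisfy $h_0\ge\dots\ge h_{k-1}\ge h_0-1$. Laps have two properties.

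- **(L1)** A lap with a bottom vertex spells $\sigma$. A lap with a top vertex spells $\tau$.
- **(L2)** If $D<\infty$, there are laps $C_0,\dots,C_R$ such that $C_0$ consists of bottom vertices, $C_R$ consists of top vertices, and consecutive laps differ in one vertex.

Property (L1) holds because the levels on a lap differ by at most 1. For (L2), raise the levels by one in the order $0,\dots,k-1$, and do this twice. Then perform the flips at level 0, and raise the levels twice more.

**Parity bits.** For $\varepsilon\in\mathbb F_2$, the digraph $K_\varepsilon$ has vertices $(\lambda,x,y,c)$ with $\lambda\in V(K)$ and *parity bits* $x,y,c\in\mathbb F_2$. It has an arc from $(\lambda,x,y,c)$ to $(\lambda',x',y',c')$ if $\lambda\lambda'$ is an arc of $K$, if $x'=y$, and if the following holds whenever $\lambda,\lambda'$ are both bottom or both top:
$$c'=c+y+\begin{cases}\varepsilon&\text{if $\lambda$ is the bottom vertex of layer $k-1$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
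Thus the $y$-bits sum to $\varepsilon$ on a directed $k$-cycle over the bottom vertices. They sum to 0 on one over the top vertices.

**Degree reduction.** Encode each vertex of $K_\varepsilon$, within its layer, as a string of $r$ bits: a leading 0, then a code for its letter and level, then $x,y,c$. Write $u[d]$ for the first $\min(d,r)$ bits of $u$. For $J\in\mathbb Z$ put $\varphi_J=\lfloor JS/k\rfloor$.

Replace each arc $uv$ leaving layer $j$ by a path of length $\omega=\varphi_{j+1}-\varphi_j\ge2r$ from $u$ to $v$, with inner nodes
$$\big(\varphi_j+d,\;u[\omega-d],\;v[d]\big),\qquad 0<d<\omega.$$
Identify nodes with equal descriptions and forget the directions. The resulting simple graph is $G$ for $\varepsilon=0$ and $H$ for $\varepsilon=1$.

The first coordinate of a node is its *phase* in $\mathbb Z_S$. The original vertices are called *junctions*, and those of layer $j$ have phase $\varphi_j$. The paths that replace the arcs leaving layer $j$ form *cell $j$*. Every edge changes the phase by $\pm1$. A walk is *monotone* if all its steps change the phase in the same direction.

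A path through a cell first acquires the bits of $v$ and then drops those of $u$. So an inner node has one neighbor on one side and at most two on the other. A junction has at most one neighbor on each side, because of the leading 0. Hence all degrees are at most 3. A monotone crossing of a cell passes a node containing both complete strings, and is therefore the path of an arc. Each phase has at most $(40|\Sigma|)^2$ nodes.

Both graphs are connected. Indeed, a vertex of $K_\varepsilon$ over $\lambda$ has a neighbor over every neighbor of $\lambda$. It therefore suffices to connect the eight vertices over one $\lambda$, which we choose on the level-0 lap spelling $\sigma$. Two of these vertices have a common out-neighbor if they agree in $y$, and a common in-neighbor if they agree in $x$.

**Shadows.** The *shadow* of a node is its description with all parity bits deleted. Both graphs project onto the same shadow graph $B$. A *lift* of a walk in $B$ is a walk in $G$ or $H$ that projects onto it. For $z\in V(B)$, let $G_z$ and $H_z$ be the sets of nodes with shadow $z$, viewed as vectors of parity bits.

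**Observation 1.** *Each $G_z$ is a vector space and $H_z$ is a coset of it. The ends $z,z'$ of each edge of $B$ can be ordered so that truncation defines a linear map $\pi$ with $\pi(G_z)=G_{z'}$ and $\pi(H_z)=H_{z'}$. Nodes $w$ over $z$ and $w'$ over $z'$ are adjacent exactly if $\pi(w)=w'$.*

To see this, note that every node contains at least one complete string. If it also contains a parity bit of the other string, its shadow determines an arc of $K$. Then $G_z$ and $H_z$ are projections of the solution sets of the equations for that arc. Otherwise both sets equal $\mathbb F_2^3$, onto which the solution set of every arc projects. Finally, one end of every edge is a possibly trivial truncation of the other.

In particular, $|G|=|H|$, and the degree of a node depends only on its shadow.

## 3 Expressiveness

Our main theorem gives the lower bounds, shows that they have the right form, and determines how hard it is to recognize separable pairs.

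**Theorem 1.** *The following hold for uniform and for non-backtracking walks.*

1. *Let $s\ge200$ and $L=2^{\lfloor s/40\rfloor}$. There are connected graphs $G,H$ of maximum degree 3 and equal order $O(s)$, distinguished by 4-WL, such that $\mathcal X_{s,\ell}(G)\ne\mathcal X_{s,\ell}(H)$ for some $\ell$. The two distributions are equal for $\ell\le L$, and for every $\ell$,*
$$\operatorname{dist}_{TV}\big(\mathcal X_{s,\ell}(G),\mathcal X_{s,\ell}(H)\big)\le\ell\,2^{-L}.$$
2. *Let $s\ge2$, and let $G,H$ have maximum degree at most 3 and order at most $n$. If their feature distributions at window size $s$ differ for some walk length, then they differ for $\ell=n3^s$, and $2^{O(n3^s)}$ walks of this length distinguish the graphs.*
3. *Given connected graphs $G,H$ of maximum degree at most 3 and $s\ge2$ in unary, it is PSPACE-complete to decide whether $\mathcal X_{s,\ell}(G)\ne\mathcal X_{s,\ell}(H)$ for some $\ell$.*

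**Distinguishing Graphs.** We say that $m$ walks *distinguish* $G$ and $H$ if some test, given their $m$ independent feature matrices, names the correct graph with probability at least $2/3$ in both cases. Total variation distance is subadditive over independent samples. Assertion (1) therefore forces
$$m\ell\;\ge\;\tfrac13\,2^{2^{\lfloor s/40\rfloor}}.$$
For comparison, the cover-time argument of Tönshoff et al. (2023, Theorem 3) separates the same pair with a constant number of uniform walks, for a suitable window size and walk length in $O(s^2)$.

Before the main proof, we settle the example left open after their Theorem 5. Let $T_n$ consist of three internally disjoint paths of length $n$ with common ends. Let $T'_n$ have path lengths $n-1,n,n+1$ instead. We follow their suggestion of detecting the two ends by backtracking.

**Theorem 2.** *For $n\ge3$, one uniform walk of length $O(n^2)$ with window size 4 distinguishes $T_n$ and $T'_n$.*

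*Proof.* Call time $i$ *marked* if $w_i=w_{i+2}$ and the nodes $w_{i-1},w_{i+1},w_{i+3}$ are distinct. This is visible in the features and implies that $w_i$ has degree 3. Define a walk $Y$ on $\mathbb Z$ that starts with $0,1$ and reverses direction exactly when $w$ backtracks. An *excursion* is a segment between consecutive visits to nodes of degree 3. During an excursion, $Y$ changes by 0 or, up to sign, by the length of the path crossed. The test answers $T'_n$ exactly if $Y$ has different residues modulo $n$ at two marked times. It never errs on $T_n$.

In $T'_n$, suppose the walk has just reached a node of degree 3 from a neighbor $a$. Choose a neighbor $c\ne a$ on a path of length $n\pm1$, and let $b$ be the third neighbor. Consider the following events for the next four excursions.

- The walk visits $b$ and returns at once. This has probability $1/6$.
- It crosses the path through $c$. By gambler's ruin, this has probability at least $1/(3n+3)$.
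- It enters a different path and returns at once. This has probability $1/3$.
- It enters the remaining path. This has probability $1/3$.

Together these events make the test succeed, so the expected number of such trials is $O(n)$. Each excursion has conditional expected length at most $n+1$, and the first trial begins after expected time $O(n^2)$. Markov's inequality completes the proof. ∎

### 3.1 Proof of Theorem 1 (1)

We prove a statement about arbitrary reconfiguration instances, which we will reuse for assertion (3).

**Theorem 3.** *Let $G,H,S,D$ be as in Section 2.3.*

- *(a) Let $s\le S$. The distributions $\mathcal X_{s,\ell}(G)$ and $\mathcal X_{s,\ell}(H)$ are equal if $\ell\le D$. For every $\ell$, their total variation distance is at most $\ell2^{-D}$.*
- *(b) If $D<\infty$ and $s\ge S-1$, the distributions differ for some $\ell$.*
- *(c) If $D<\infty$, then 4-WL distinguishes $G$ and $H$.*

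To obtain Theorem 1 (1), apply Lemma 1 with $g=\lfloor s/40\rfloor$, and let $S$ be the odd member of $\{s,s+1\}$. Then $r=10$, $k=2g\ge10$, $2rk\le S$, and $L\le D<\infty$.

For the proof of (a), fix a walk $Z=(z_0,\dots,z_\ell)$ in $B$. Unroll its phases to integers $\theta_0,\dots,\theta_\ell$ with $|\theta_{i+1}-\theta_i|=1$. A *link* is a pair $i<i'\le i+S$ such that $z_i$ and $z_{i'}$ are equal or adjacent. For a link, $|\theta_{i'}-\theta_i|$ lies in $\{0,1,S-1,S\}$. In the last two cases we say that the link *winds*. Since $\theta_{i'}-\theta_i$ has the parity of $i'-i$, the walk is monotone between the ends of a winding link.

A *run* is a maximal monotone segment of $Z$ with at least $S-1$ steps. Every winding link lies within a run. For each run, fix a monotone extension in $B$ to the nearest junction phase at both ends. This extension need not be part of $Z$. Let $\lambda_{J_0},\dots,\lambda_{J_1}\in V(K)$ be its junctions, where $\lambda_J$ has unrolled phase $\varphi_J$.

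An index $J\in[J_0,J_1-k]$ is *shared* if $\lambda_J=\lambda_{J+k}$. All other indices are *unshared*. The run is *critical* if there are shared indices $J,J'$ such that $\lambda_J$ is bottom, $\lambda_{J'}$ is top, and no two consecutive indices between them are unshared.

**Lemma 2.** *A critical run crosses at least $D$ cells. In particular, there is none if $D=\infty$. The shadow of a random walk of length $\ell$ in $G$ has a critical run with probability at most $\ell2^{-D}$.*

*Proof.* Each shared index $I$ gives a lap $\lambda_I,\dots,\lambda_{I+k}$. Between $J$ and $J'$, the next shared index after $I$ is $I+1$ or $I+2$. In the first case the lap stays the same. In the second, $\lambda_{I+1}$ is replaced by $\lambda_{I+1+k}$. By (L1), these laps connect $\sigma$ and $\tau$ by at most $|J-J'|$ flips. Thus $J_1-J_0\ge D+k$. The run itself crosses all but at most two of these cells.

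Consider a crossing of a cell in the increasing direction. It reaches a node at which the bit $x$ of the first string has just been dropped. This bit does not occur in the equations of the arc, so the node has two neighbors behind it and one ahead. Under either strategy, the walk moves ahead with conditional probability at most $1/2$. In the decreasing direction the same holds for the bit $y'$. Hence $D$ consecutive crossings from a given starting time have probability at most $2^{-D}$. Sum over the starting times. ∎

The next lemma is the core of the argument. Call a lift $\xi$ of $Z$ *faithful* if, for every link $(i,i')$, the nodes $\xi_i,\xi_{i'}$ are equal when $z_i,z_{i'}$ are equal, and adjacent when $z_i,z_{i'}$ are adjacent.

**Lemma 3.** *If $Z$ has no critical run, then it has a faithful lift to $H$.*

*Proof.* Let $\widetilde B$ be the unrolled shadow graph. Its nodes are the pairs $(z,\theta)$ with $\theta\in\mathbb Z$ congruent to the phase of $z$. Two pairs are adjacent if their shadows are adjacent and their second coordinates differ by 1.

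*Sections.* Take sequences $(y_J),(c^-_J),(c^+_J)$ over $\mathbb F_2$, indexed by $\mathbb Z$, with
$$c^-_{J+1}=c^-_J+y_J+[J\equiv-1\bmod k],\qquad c^+_{J+1}=c^+_J+y_J.\tag{2}$$
Give a junction $\lambda$ at unrolled phase $\varphi_J$ the bits $(y_{J-1},y_J,c)$. Here $c=c^-_J$ if $\lambda$ is bottom, $c=c^+_J$ if $\lambda$ is top, and $c=0$ otherwise. This sends arcs to arcs of $K_1$. It extends to the inner nodes, since a prefix containing a parity bit contains the whole code of its $\lambda$. We obtain a shadow-preserving homomorphism $f:\widetilde B\to H$, which we call a *section*.

Put $p_J=y_J+\dots+y_{J+k-1}$. Then
$$c^-_{J+k}=c^-_J+p_J+1,\qquad c^+_{J+k}=c^+_J+p_J,\qquad y_{J+k}=y_J+p_J+p_{J+1}.\tag{3}$$

We start with any section and change it once during each run. We set $\xi_i=f(z_i,\theta_i)$, where $f$ is the section in force at time $i$. Each change will preserve the values at the preceding $S$ positions of the walk. Hence, for every link $(i,i')$, both $\xi_i$ and $\xi_{i'}$ are values of the section in force at time $i'$. This takes care of all non-winding links, including the steps of the walk.

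*Changing the section.* Consider an increasing run that starts at time $i_0$, so that $\theta_{i_0}<\varphi_{J_0+1}$. We make the change at time $i_1=i_0+(S+1)/2$, which lies inside the run. Every time $i\in[i_1-S,i_1]$ lies in the run or at most $(S-1)/2$ steps before it. Therefore
$$\theta_i\le\theta_{i_1}\le\varphi_{J_0+1}+S/2\le\varphi_{J_0+k-3},$$
where the last inequality uses $k\ge10$. So we may choose $y_J$ anew for all $J\ge J_0+k-2$, and continue $c^-$ and $c^+$ by (2).

Since the run is not critical, there is a sequence $(q_J)_{J\ge J_0}$ over $\mathbb F_2$ with the following properties:

- $q_J=1$ if $J$ is shared and $\lambda_J$ is bottom;
- $q_J=0$ if $J$ is shared and $\lambda_J$ is top;
- $q_J=q_{J+1}$ if $J$ or $J+1$ is shared.

Indeed, cut the index set between any two consecutive unshared indices. No resulting block receives both prescribed values, so $q$ can be chosen constant on each block.

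Set $y_{J_0+k-1}=y_{J_0-1}$, and choose $y_{J_0+k-2}$ so that $p_{J_0}=q_{J_0}$. For $J\ge J_0$ set $y_{J+k}=y_J+q_J+q_{J+1}$. By (3), we get $p_J=q_J$ for all $J\ge J_0$. For every shared $J$ we now have $y_{J+k-1}=y_{J-1}$ and $y_{J+k}=y_J$, and (3) shows that the third bit of $\lambda_J$ repeats as well. Thus
$$f(\lambda_J,\varphi_J)=f(\lambda_J,\varphi_J+S)\qquad\text{for every shared }J.\tag{4}$$

A decreasing run is treated in mirror image. We keep $y_J$ for $J\ge J_1-k+2$ and set $y_{J_1-k}=y_{J_1}$. We use $y_{J_1-k+1}$ to prescribe $p_{J_1-k}$, and solve (2) and (3) towards smaller indices. This again gives (4).

*Winding links.* Let $(i,i')$ be a winding link in an increasing run; the decreasing case is symmetric. The time $i'$ lies at least $S-1$ steps into the run, so the section $f$ chosen for this run is in force.

Suppose that the nodes over $(z_i,\theta_i)$ contain a parity bit of the junction with index $J$. Passing to a neighbor removes at most one bit of that string. So $z_i$ and $z_{i'}$ both contain the full code of $\lambda_J$. Within the run, this code in $z_{i'}$ describes $\lambda_{J+k}$. Hence $J$ is shared.

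It follows from (4) that $\xi_i=f(z_i,\theta_i+S)$. In $\widetilde B$, the node $(z_i,\theta_i+S)$ is equal or adjacent to $(z_{i'},\theta_{i'})$, according to the kind of link. As $f$ is a homomorphism, the same relation holds between $\xi_i$ and $\xi_{i'}$. ∎

*Proof of Theorem 3 (a).* Suppose that $Z$ has no critical run, and let $\xi$ be a faithful lift to $H$. By Observation 1, the map $(w_i)\mapsto(w_i+\xi_i)$ is a bijection from the lifts of $Z$ in $G$ to those in $H$. On links it preserves and reflects equality and adjacency. All other pairs within the window are neither equal nor adjacent in any lift. So the bijection preserves the feature matrix. It also preserves degrees and backtracking steps, and hence the probability of the walk under either strategy.

Consequently, the probability of any set of feature matrices in $G$ exceeds its probability in $H$ by at most the probability of a critical run in $G$. By Lemma 2 this is at most $\ell2^{-D}$. Applying the same bound to the complement gives the claim on total variation. If $\ell\le D$, the walk is too short to contain a critical run. ∎

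For the remaining parts we use another consequence of Observation 1.

**Observation 2.** *A homomorphism from a graph $F$ to $B$ has at least one lift to $G$, and at least as many lifts to $G$ as to $H$.*

Setting all parity bits to zero gives a lift to $G$. If there is a lift to $H$, subtracting it maps the lifts to $H$ injectively to lifts to $G$.

*Proof of Theorem 3 (b).* Take the laps from (L2) and list their vertices, each time from layer 0, in the order $C_0,C_0,C_1,C_1,\dots,C_R,C_R$. Consecutive laps differ in at most one vertex, so this is a directed walk $\lambda_0,\dots,\lambda_N$ in $K$. Among the indices $0,\dots,N-k$, the first and last are shared, and no two consecutive ones are unshared. Let $Z^*$ be the corresponding monotone walk in $B$ without its last step. Its length is $\ell=\varphi_N-1$.

Let $E$ be the event that a walk of length $\ell$ satisfies
$$w_{\varphi_J}\text{ is adjacent to }w_{\varphi_J+S-1}\qquad\text{for each of these shared indices }J.$$
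This event is visible with window size $S-1$. Each condition closes a walk of odd length $S$. The net phase change of such a closed walk is an odd multiple of $S$, so the closed walk is monotone. The intervals $[\varphi_J,\varphi_J+S-1]$ cover $[0,\ell]$, and successive ones share a step. Thus every walk in $E$ is monotone, and in particular does not backtrack. Under either strategy, its probability is positive and depends only on its shadow.

By Observation 2, every shadow contributes at least as much to $E$ in $G$ as in $H$, and $Z^*$ contributes a positive amount in $G$. It remains to show that $Z^*$ contributes nothing in $H$.

Suppose a lift of $Z^*$ to $H$ lies in $E$. A node immediately before a junction has only one neighbor ahead. So we can append the forced last step, and the junctions with indices $J$ and $J+k$ coincide for every shared $J$. Let $y_J$ be the $y$-bit of junction $J$, which is also the $x$-bit of junction $J+1$. For $0\le J<N-k$, one of $J,J+1$ is shared, and hence $y_{J+k}=y_J$. The junctions $0,\dots,k$ form a cycle over the bottom vertices, and the junctions $N-k,\dots,N$ form one over the top vertices. By (1),
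$$1=\sum_{J=0}^{k-1}y_J=\sum_{J=N-k}^{N-1}y_J=0,$$
a contradiction. Thus $E$ is strictly more likely in $G$. ∎

For (c) we use the following characterization.

**Theorem 4** (Dvořák, 2010; Dell et al., 2018). *The algorithm $t$-WL distinguishes two graphs if and only if some graph of treewidth at most $t$ has different numbers of homomorphisms into them.*

*Proof of Theorem 3 (c).* In every cell, the arcs used by consecutive laps of (L2) share an end. Hence the bottom and top vertices of layer $j$ are joined in $B$ by a walk consisting of complete crossings of cell $j$.

Let $F$ consist of two cycles of length $S$, mapped onto the bottom and top laps, and for each $j$ a new path joining the cycles, mapped onto this walk. Then $F$ is a subdivided circular ladder. Deleting the two ends of one rung leaves treewidth at most 2, so $F$ has treewidth at most 4.

In any lift of this homomorphism, the equations $x'=y$ force the two ends of each rung to have the same $y$-bit. By (1), there is no lift to $H$. Summing Observation 2 over all homomorphisms $F\to B$ shows that $F$ has more homomorphisms into $G$ than into $H$. ∎

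### 3.2 Proof of Theorem 1 (2)

Let the *state* of a walk be the sequence of its last $s$ nodes, or the whole walk if it is shorter. The two graphs together have fewer than $\ell_0=n3^s$ states. Since $s\ge2$, the state determines the law of the next node under either strategy. Together with that node, it determines the next feature row.

For a row $\rho$, let $M_\rho$ be the matrix of probabilities of moving from one state to another while producing $\rho$. Let the row vector $\alpha$ equal $1/|G|$ on the one-node states of $G$, equal $-1/|H|$ on those of $H$, and vanish elsewhere. The two probabilities of the rows $\rho_1,\dots,\rho_\ell$ differ by
$$\alpha M_{\rho_1}\cdots M_{\rho_\ell}\mathbf 1.\tag{5}$$

Let $V_\ell$ be the span of the vectors $\alpha M_{\rho_1}\cdots M_{\rho_i}$ with $i\le\ell$. If $V_\ell=V_{\ell+1}$, this space is invariant under every $M_\rho$. By dimension, the chain is therefore constant from $\ell_0$ on. If the distributions agree at length $\ell_0$, they agree at all smaller lengths by taking marginals. Then $V_{\ell_0}$ is orthogonal to $\mathbf 1$, and (5) vanishes at every length.

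Otherwise, (5) is nonzero for some feature matrix of length $\ell_0$. All transition probabilities are multiples of $1/6$, so its absolute value is at least $n^{-2}6^{-\ell_0}$. By Chebyshev's inequality, the frequency of this matrix among $O(n^436^{\ell_0})=2^{O(n3^s)}$ samples distinguishes the graphs. ∎

### 3.3 Proof of Theorem 1 (3)

Hardness follows from Theorem 3 and a known result.

**Theorem 5** (Wrochna, 2018). *There is a fixed digraph $A$ for which it is PSPACE-complete to decide whether two given $A$-words of equal length are connected by flips.*

Words of length less than 10 form finitely many instances and can be handled directly. For length $k\ge10$, construct $G$ and $H$ with $s=S=2rk+1$. This takes polynomial time. By Theorem 3 (a) and (b), the feature distributions differ at some length if and only if $D<\infty$.

For membership in PSPACE, it suffices by Section 3.2 to test the length $\ell_0$. The sum of the squares of (5) over all row sequences of this length is
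$$(\alpha\otimes\alpha)\Big(\sum_\rho M_\rho\otimes M_\rho\Big)^{\ell_0}\mathbf 1.$$
After clearing denominators, this is an instance of integer matrix powering. With the exponent in unary, it has exponential size, and each of its bits is computable in polynomial space. Integer matrix powering with a unary exponent lies in $\mathrm{NC}^2$ (Cook, 1985), and so needs only polylogarithmic space (Borodin, 1977). Recomputing input bits on demand, we can test the sum for zero in polynomial space. ∎

## 4 Conclusion

A window can be large enough to separate two feature distributions while the separation remains far beyond the reach of sampling. On graphs of maximum degree 3 and order $O(s)$, the worst-case walk length is $2^{\Theta(s)}$ and the worst-case total number of steps is $2^{2^{\Theta(s)}}$. This occurs already for pairs that 4-WL distinguishes.

Several questions remain open. The base of the exponential in the walk length lies between $2^{1/40}$ and 3. Our graphs are tailored to the window size, and we do not know whether one separable pair can stay equally hard for all windows between $s$ and $(1+\delta)s$. It would also be useful to know how much of the cost remains when several layers exchange information through the nodes.
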